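# Delayed Regulated Synchronization without an Exosystem on Directed Trees: Scale-free Design and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether delayed regulated synchronization needs an exosystem. We consider heterogeneous, introspective, single-output discrete-time agents on a directed tree. The reference is an arbitrary sequence in $[-1,1]$, which the root reads a known time in advance. Each link carries an output measurement with noise at most $\delta$ and a noise-free protocol exchange, with separate constant delays. We give a necessary and sufficient condition on the delays for synchronization when $\delta=0$. Under this condition, one nonlinear *scale-free* protocol has asymptotic error at most $7\sqrt\delta$. For a known network satisfying the condition, the best error over all causal protocols is either zero or of order $\delta^{1/(1+\theta)}$, where $\theta$ is the value of an explicit linear program. For trees of depth one we also determine the best error of linear protocols as $\delta\to0$.

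## I. Introduction

Synchronization of multi-agent systems (MAS) to a non-constant trajectory usually rests on a model of that trajectory shared by all agents [2]. This remains so in the presence of communication delays. Predictor-based designs use an exosystem [3], and periodic agreement in linear networks can be destroyed by arbitrarily small delays [4].

Delayed synchronization asks each agent to follow a time-shifted copy of the trajectory [5], [6]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] obtained scale-free protocols for this problem on directed trees. Their reference comes from a known exosystem. Each of their links has two unrelated delays, one for the output and one for the exchange among protocols.

An agent that only repeats an old trajectory may have no need to predict it. The delay-based spacing policy for platoons [7] is of this kind, with a known time gap and a common velocity profile. It is therefore natural to ask whether the exosystem in [1] can be dropped. The two delays, which do not affect solvability in [1], then decide the answer. A sample of the reference can reach an agent in two ways.

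1. It can travel over the protocol exchange. This costs nothing, but may be too slow.
2. It can be hidden in small deviations of the parent's output. This may be faster, but costs accuracy.

Signaling through the plant goes back to Witsenhausen [8], and quantization can do it far better than linear laws [9]. For one sender who knows the whole source, the trade-off between acting and signaling was found in [10], [11]. We hide symbols by the quantization index modulation of [12]. Wang and Chen [13] discovered that coding can outperform forwarding under a deadline; see also the bounds in [14]. The inequalities of our linear program are a form of the hive inequalities of [15]. Lemma 1 is a constructive variant of the realization of Littlewood–Richardson sequences by modules [16]. We prove everything that we use.

In this paper, we answer the question for introspective single-output agents on trees, when the root reads the reference in advance and the exchange is noise-free.

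- Synchronization to every reference in $[-1,1]$ is possible without noise exactly when certain path sums of delays are nonnegative. A protocol that knows neither the tree, nor its weights, nor its link delays then achieves error $7\sqrt\delta$ under output noise $\delta$ (Theorem 1). This order is optimal for scale-free designs (Corollary 1).
- For every known tree satisfying this condition, we determine the optimal error within an asymptotic factor of two (Theorem 2).
- Linear protocols, the class used in [1], can have an arbitrarily small error exponent. We find it exactly for trees of depth one (Theorem 3).

### Notations and definitions

The graph is a directed tree on $\{1,\dots,N\}$ with root $1$. Whenever $i$ and $j$ occur together, $i$ is the parent of $j$. For a sequence $X$ we write $X^t=(X(\tau))_{\tau\le t}$. The symbol $[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise. Entropy and mutual information are denoted by $H$ and $I$.

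## II. Heterogeneous MAS without an exosystem

Consider $N$ agents

$$
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\qquad z_i(k)=C_i^mx_i(k),
$$

where $z_i$ is measured locally.

**Assumption 1.** Each $y_i$ is scalar, the transfer function from $u_i$ to $y_i$ is nonzero, and $(C_i^m,A_i)$ is observable.

Let $\rho_i\ge1$ be the relative degree of agent $i$, so that

$$
y_i(k+\rho_i)=C_iA_i^{\rho_i}x_i(k)+C_iA_i^{\rho_i-1}B_iu_i(k),\qquad C_iA_i^{\rho_i-1}B_i\neq0 .
$$

A deadbeat observer therefore gives a pre-compensator with a new input $v_i$. After a finite transient, the agent knows $y_i$ and

$$
y_i(k+\rho_i)=v_i(k). \tag{1}
$$

Only outputs are regulated. For single-input minimum-phase agents, the states remain bounded as well.

The network provides agent $j\neq1$ with

$$
\bar\zeta_j(k)=g_j\big(y_j(k)-y_i(k-\kappa_j)-w_j(k)\big),\qquad
\hat\zeta_j(k)=g_j\big(\xi_j(k)-\xi_i(k-\hat\kappa_j)\big). \tag{2}
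$$

Here $g_j>0$ is a weight, $\kappa_j,\hat\kappa_j\ge1$ are integer delays, $\xi_i$ is a vector produced by the protocol, and $|w_j(k)|\le\delta$. For $\delta=0$, these are the couplings of [1].

The reference is any sequence with $|y_r(k)|\le1$. The root reads $y_r(k)$ at time $k$ and must reproduce it after a lag $\kappa_{1r}\geq0$ that it knows. We put $\kappa_{jr}=\kappa_{ir}+\kappa_j$. In [1] the root sees only the delayed reference. Without an exosystem, some advance notice is unavoidable, as Theorem 1 shows.

**Definition 1.** A *protocol* determines $u_i(k)$ and $\xi_i(k+1)$ from the measurements of agent $i$ up to time $k$. It may be nonlinear and time-varying, with unlimited memory. Its *accuracy at agent $i$* is the supremum of

$$
\limsup_{k\to\infty}|y_i(k)-y_r(k-\kappa_{ir})|
$$

over all references, noises and initial conditions. Its *accuracy* is the maximum over $i$. It is *scale-free* if the rule of each agent depends only on that agent's model, on $\delta$ and, for the root, on $\kappa_{1r}$.

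Accuracy zero is delayed regulated output synchronization in the sense of [1].

**Problem 1.** Determine the networks on which accuracy zero is attainable for $\delta=0$, and find a scale-free protocol for them. For $\delta>0$, determine the infimum $\varepsilon^*(\delta)$ of the accuracy over all protocols designed for a given network.

As in [1], we shift the time of each agent. Put $\bar y_i(t)=y_i(t+\kappa_{ir})$, which should be close to $y_r(t)$. Agent $i$ fixes $\bar y_i(t)$ at time $t+\kappa_{ir}-\rho_i$, and we call that time its *step $t$*. Define

$$
\sigma_1=\kappa_{1r}-\rho_1,\qquad
\sigma_j=\kappa_j-\hat\kappa_j-1+\rho_i-\rho_j,\qquad
s_j=\max\{0,-\rho_j-\sigma_j\}.
$$

At step $t$, the root reads $y_r(t+\sigma_1)$. By (2), at its step $t$ agent $j$ receives

- the exchange that its parent composed at step $t+\sigma_j$;
- the noisy output that its parent fixed at step $t-\rho_j$.

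Thus $s_j$ is the time that can be saved by using the output. Define $\hat h_1=h_1=\sigma_1$ and

$$
\hat h_j=\hat h_i+\sigma_j,\qquad h_j=h_i+\sigma_j+s_j=h_i+\max\{\sigma_j,-\rho_j\}. \tag{3}
$$

The number $\hat h_i$ is the lead that the exchange alone gives agent $i$. The number $h_i$ is its lead when the faster channel is used on every link.

**Definition 2.** A network is *feasible* if $h_i\ge0$ for all $i$.

### A. Protocol design

For $0<\delta\le1$, divide $[-1,1]$ into $q=\lceil\delta^{-1/2}\rceil$ equal cells. A *packet* consists of a cell midpoint, called its value, and one marker bit. Number the packets $W=0,\dots,2q-1$ and put $\Lambda(W)=3\delta(W+2q\mathbb Z)$.

---

**Protocol 1. Scale-free design**

Agent $i$ holds a packet $W_i$, an integer $\tilde h_i$ and a number $\eta_i$. It stores its past packets and sends $\xi_i=(\eta_i,\eta_i^2,W_i,\tilde h_i)$. Any operation that is undefined during the transient returns a fixed default.

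*Root.* The root keeps $\eta_1$ constant and sets $\tilde h_1=\sigma_1$. At time $k$ its packet is $W(k)$, whose value is the midpoint nearest to $y_r(k)$. It marks infinitely many packets, with gaps that increase by one each time.

*Weight.* Let $e_1,e_2$ be the first two entries of $\hat\zeta_j$. If $e_1=0$, agent $j$ increases $\eta_j$ by one. Otherwise it keeps $\eta_j$ and estimates $g_j$ by $e_1^2/(2\eta_je_1-e_2)$.

*Reception.* Agent $j$ solves (2) for its parent's signals. It rounds the noisy output to $3\delta\mathbb Z$ and reads off a packet $W'$. From the exchange it obtains a packet $W''$ and an integer $h''$.

*Selection.* Take the last-but-one marker received in $W'$, and the marker received in $W''$ that is nearest to it in time. Let $d_j$ be the arrival time of the latter minus that of the former. Set

$$
(W_j,\tilde h_j)=\begin{cases}(W',\;h''-\rho_j),&d_j>0,\\ (W'',\;h''-\rho_j-d_j),&d_j\le0.\end{cases}
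$$

*Output.* Every agent $i$ takes the value of the packet that it held $\tilde h_i$ steps earlier. It chooses $v_i$ as the point of $\Lambda(W_i)$ nearest to this value.

*The case $\delta=0$.* Values are rational numbers, and the sets $\Lambda(W)$ are pairwise disjoint dense subsets of $\mathbb Q$. No rounding is performed. Both choices of a nearest point are replaced by a choice within distance $1/c$, where $c$ is a local counter that increases at every step.

---

The protocol needs no common clock or initialization. It is discontinuous, and its counters and storage are unbounded.

**Theorem 1.** *Let Assumption 1 hold and let $0\le\delta\le1$.*

1. *If the network is not feasible, every protocol has accuracy at least $1$.*
2. *On every feasible network, the scale-free Protocol 1 has accuracy at most $7\sqrt\delta$.*

*In particular, for $\delta=0$, delayed regulated output synchronization to all references in $[-1,1]$ is achievable if and only if the network is feasible.*

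*Proof of Theorem 1.* Fix the initial conditions and take zero noise. By (3) and induction along the tree, the data of agent $i$ up to step $t$ depend only on $y_r^{t+h_i}$. If $h_i<0$, we can choose $y_r(t)=\pm1$ recursively so that $|\bar y_i(t)-y_r(t)|\ge1$ for all $t\geq0$. This proves the first claim.

For the second claim, we show by induction along the tree that, at all sufficiently late steps $t$,

$$
\eta_i\text{ is constant},\qquad W_i=W(t+h_i),\qquad \tilde h_i=h_i. \tag{4}
$$

This holds for the root. Assume it for $i$ and consider a child $j$.

Once the received $\eta_i$ is constant, $\eta_j$ changes at most once more and then differs from $\eta_i$. Since $e_1=g_j(\eta_j-\eta_i)$ and $2\eta_je_1-e_2=g_j(\eta_j-\eta_i)^2$, the estimate of $g_j$ is eventually exact. By (1), the output fixed by the parent lies in $\Lambda(W_i)$, and rounding removes the noise. Hence, eventually,

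$$
W'=W(t+h_i-\rho_j),\qquad W''=W(t+h_i+\sigma_j),\qquad h''=h_i .
$$

The arrival times of the two copies of a marker therefore differ by $-\rho_j-\sigma_j$. The gaps between markers tend to infinity, and only finitely many false markers occur. The selection rule thus eventually pairs two copies of the same marker, so $d_j=-\rho_j-\sigma_j$. By (3), this gives (4) for $j$.

Since $h_i\ge0$, the packet held $h_i$ steps before step $t$ is eventually $W(t)$. For $\delta>0$ we obtain

$$
|\bar y_i(t)-y_r(t)|\le \frac1q+3\delta q\le4\sqrt\delta+3\delta\le7\sqrt\delta .
$$

For $\delta=0$, the error is at most the sum of the reciprocals of two counters, and it tends to zero. ∎

## III. Optimal accuracy for a given network

Protocol 1 hides a whole sample in every output. When the network is known, several outputs can share this work.

Consider a feasible network and let $S=\max\{1,\max_js_j\}$. Introduce variables $p_i(a,m)$ for $a\in\mathbb Z$ and $0\le m\le S$. For $m\geq1$ put

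$$
r_i(a,m)=\sum_{b\ge a}\big(p_i(b,m)-p_i(b,m-1)\big).
$$

Let $\theta$ be the minimum of $\vartheta$ subject to the following constraints, imposed whenever both sides are defined:

$$
\begin{aligned}
&p_i(a,m)=1\ \text{ for }a\le0,\qquad p_i(a,m)=0\ \text{ for }a>h_i+m, &&\text{(5a)}\\
&p_i(a,m-1)\le p_i(a,m)\le p_i(a-1,m-1), &&\text{(5b)}\\
&r_i(a,m)\le r_i(a+1,m+1), &&\text{(5c)}\\
&r_i(a,m)\le\vartheta, &&\text{(5d)}\\
&p_1(a,0)=[a\le\sigma_1],\qquad p_j(a,0)=p_i(a-\sigma_j,s_j). &&\text{(5e)}
\end{aligned}
$$

One may read $p_i(a,m)$ as the fraction of the sample $a$ steps ahead that is revealed by the data of agent $i$ together with its next $m$ hidden symbols.

By (5a), this is a finite linear program with integer data. The choice $p_i(a,m)=[a\le h_i+m]$, $\vartheta=1$ satisfies it. Hence $\theta$ is a rational number in $[0,1]$.

### A. Protocol design

Take a rational optimal solution, and let $n$ be a common denominator of its entries, including $\theta$. By (5b), $p_i(a,m)$ is nonincreasing in $a$. So there is a list $\lambda^i(m)$ of $n$ integers, exactly $np_i(a,m)$ of which are at least $a$. By (5a), these integers are nonnegative.

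Let $R=\mathbb Z[D]$. Row vectors over $\mathbb Z[D,D^{-1}]$ act on sequences $X(t)\in(\mathbb Z/q\mathbb Z)^n$, with $D$ the unit delay. An $R$-module of such vectors has *type* $\lambda$ if it has a basis $b_\nu=D^{-\lambda_\nu}e_\nu$, where $e_1,\dots,e_n$ is some basis of $R^n$. We call the basis $b_1,\dots,b_n$ *adapted*.

**Lemma 1.** *If $L$ has type $\lambda^i(0)$, there are $f_1,\dots,f_{n\theta}\in L$ such that*

$$
L(m)=L+\sum_cR\,D^{-m}f_c
$$

*has type $\lambda^i(m)$ for every $0\le m\le S$.*

The same vectors work for every $m$. This allows one output to serve children with different delays.

*Proof.* We drop the index $i$. By (5b), the number $n(p(a,m)-p(a,m-1))$ is nonnegative and at most the number of entries of $\lambda(m-1)$ equal to $a-1$. We can therefore order the lists so that $\lambda(m)$ arises from $\lambda(m-1)$ by adding one to the entries in a set $J_m$. Put $J_0=\emptyset$. For $m\geq1$,

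$$
n\,r(a,m)=\#\{\nu\in J_m:\lambda_\nu(m)\ge a\}.
$$

Thus (5d) gives $|J_m|\le n\theta$, and (5c) gives

$$
\#\{\nu\in J_m:\lambda_\nu(m)\ge a\}\le\#\{\nu\in J_{m+1}:\lambda_\nu(m)\ge a\}\quad\text{for all }a.
$$

Remove the common elements of $J_m$ and $J_{m+1}$, and match the others in decreasing order of $\lambda_\nu(m)$. This gives an injection $\pi:J_m\to J_{m+1}$ that fixes $J_m\cap J_{m+1}$ and satisfies $\lambda_{\pi\nu}(m)\ge\lambda_\nu(m)$.

Put $L(-1)=L$. We construct the $f_c$ in stages. At stage $m$, the modules $L(0),\dots,L(m)$ have the required types, and $L(m)$ has an adapted basis with two properties:

1. The nonzero vectors among the $D^{-m}f_c$ are the $b_\nu$ with $\nu\in J_m$, each occurring once.
2. $b_\nu\in L(m-1)$ for $\nu\notin J_m$.

For $m=0$, take all $f_c=0$. To pass to stage $m+1$, add $D^mb_\mu$ to one of the $f_c$ for each $\mu\in J_{m+1}\setminus J_m$. If $\mu=\pi\nu$, choose the one with $D^{-m}f_c=b_\nu$. Otherwise choose one that is still zero. There are enough of these, since $|J_{m+1}|\le n\theta$.

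These changes preserve $L(0),\dots,L(m)$. Indeed, property 2 and the inclusions $DL(l)\subseteq L(l-1)$ give $D^{m-l}b_\mu\in L(l-1)$ for $0\le l\le m$. So $f_c$ stays in $L$, and $D^{-l}f_c$ changes by an element of $L(l-1)$. Since

$$
L(l)=L(l-1)+\sum_cRD^{-l}f_c,
$$

induction on $l$ shows that $L(l)$ is unchanged.

Next replace $b_\mu$ by $b_\mu+b_\nu$ whenever $\mu=\pi\nu\ne\nu$. This replaces $e_\mu$ by $e_\mu+D^{\lambda_\mu(m)-\lambda_\nu(m)}e_\nu$. The exponent is nonnegative, and the indices $\mu$ and $\nu$ range over disjoint sets. Hence the new basis of $L(m)$ is still adapted.

The nonzero $D^{-m}f_c$ are now exactly the $b_\mu$ with $\mu\in J_{m+1}$. Multiplying these basis vectors by $D^{-1}$ and keeping the others gives an adapted basis of $L(m+1)$. It has type $\lambda(m+1)$ and both properties. ∎

Put $L_1=D^{-\sigma_1}R^n$. Given $L_i$, apply Lemma 1 and put $L_j=D^{-\sigma_j}L_i(s_j)$ for each child $j$. By (5e), $L_j$ has type $\lambda^j(0)$, so the recursion continues. All these types are nonnegative, and hence $R^n\subseteq L_i$ for every $i$.

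---

**Protocol 2. Design for a given network**

Fix an integer $q\ge2$, a number $\Delta>2\delta$ and a basis of each $L_i$. The root divides $[-1,1]$ into $q^n$ equal cells. It labels the cell of $y_r(t)$ by $X(t)\in(\mathbb Z/q\mathbb Z)^n$. At step $t$, agent $i$ does the following.

1. It computes $(bX)(t)$ for each basis vector $b$ of $L_i$, and sends these digits in $\xi_i$.
2. It computes $X(t)$ and the $n\theta$ digits $(f_cX)(t)$. It reads the latter as an integer $U\in\{0,\dots,q^{n\theta}-1\}$.
3. It chooses $v_i$ as the point of $\Delta(U+q^{n\theta}\mathbb Z)$ nearest to the midpoint of the cell $X(t)$.

---

**Theorem 2.** *Let Assumption 1 hold and let the network be feasible.*

1. *If $\hat h_i\ge0$ for all $i$, then $\varepsilon^*(\delta)=0$ for every $\delta$.*
2. *Otherwise $0<\theta\le1$ and, as $\delta\downarrow0$,*

$$
(1-o(1))\,\delta^{1/(1+\theta)}\le\varepsilon^*(\delta)\le(2+o(1))\,\delta^{1/(1+\theta)}. \tag{6}
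$$

*The upper bound is achieved by Protocol 2, which is time-invariant and has finite memory. The lower bound holds for all protocols.*

### B. Lower bound

Let $X(t)$ range over an alphabet of $M\ge2$ letters for $t\ge0$, and let it be fixed for $t<0$. Given functions $U_i(t)$ of $X$, define

$$
Z_1(t)=X^{t+\sigma_1},\qquad Z_j(t)=\big(Z_i(t+\sigma_j),\,U_i^{t+\sigma_j+s_j}\big).
$$

We call these functions a *code of size $K$* if, for all $i$ and $t$, the value $Z_i(t)$ determines both $X(t)$ and $U_i(t)$, and $U_i(t)$ takes at most $K$ values. In a code, induction along the tree shows that $Z_i(t)$ determines $Z_i(t-1)$ and is a function of $X^{t+h_i}$.

**Lemma 2.** *Every code satisfies $K\ge M^\theta$.*

*Proof.* Let the free letters be independent and uniform, and take logarithms to base $M$. Define

$$
P_{i,t}(a,m)=I\big(X(t+a);\,Z_i(t),U_i^{t+m}\,\big|\,X^{t+a-1}\big)\in[0,1].
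$$

Choose a sequence $T\to\infty$ along which the averages over $0\le t<T$ converge for all $(i,a,m)$. Call the limits $p_i(a,m)$. A fixed shift of $t$ does not change them. We verify (5) with $\vartheta=\log_MK$.

The pair $(Z_i(t),U_i^{t+m})$ determines $X^t$ and is determined by $X^{t+h_i+m}$. This gives (5a). Since $Z_i(t+1)$ determines $Z_i(t)$,

$$
P_{i,t}(a,m-1)\le P_{i,t}(a,m)\le P_{i,t+1}(a-1,m-1),
$$

which gives (5b). By the chain rule,

$$
\sum_{b\ge a}P_{i,t}(b,m)=H\big(Z_i(t),U_i^{t+m}\,\big|\,X^{t+a-1}\big).
$$

Hence $r_i(a,m)$ is the limiting average of

$$
G_{i,t}(a,m)=H\big(U_i(t+m)\,\big|\,Z_i(t),U_i^{t+m-1},X^{t+a-1}\big).
$$

This is at most $\log_MK$, which gives (5d). The expressions $G_{i,t+1}(a,m)$ and $G_{i,t}(a+1,m+1)$ differ only in that the first conditions on $Z_i(t+1)$ and the second on $Z_i(t)$. The first is therefore no larger, which gives (5c).

Finally, $Z_j(t)$ determines $U_j^t$, so $P_{j,t}(a,0)=P_{i,t+\sigma_j}(a-\sigma_j,s_j)$. Together with the definition of $Z_1$, this gives (5e). ∎

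**Lemma 3.** *Let $\delta>0$ and let the network be feasible. Suppose that a protocol has accuracy less than $\varepsilon_1$ at every agent with a child, and less than $\varepsilon_2<1$ at every agent other than the root. Then*

$$
\varepsilon_2^{-\theta}\le\varepsilon_1/\delta+2. \tag{7}
$$

*Proof.* Fix all initial conditions. Restrict $y_r(t)=X(t)$ to $M=\lceil1/\varepsilon_2\rceil$ equally spaced points of $[-1,1]$, including the endpoints. Their spacing exceeds $2\varepsilon_2$. Put $Q(y)=\lfloor y/(2\delta)+1/2\rfloor$, and choose the noise so that every child of $i$ receives $2\delta Q(y_i)$ in place of $y_i$. Each signal value is then a function of finitely many letters.

For each $t_0$, consider the sequences $X$ for which the errors $|\bar y_i(t)-X(t)|$ obey the bounds $\varepsilon_1$ and $\varepsilon_2$, at the respective agents, for all $t\ge t_0$. These sets are closed in the product topology and cover the compact space of sequences. By Baire's theorem, one of them contains every sequence with a certain finite prefix.

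Lengthen that prefix until it determines all $X(t)$ and $\bar y_i(t)$ with $t<t_0$. Keep it fixed, and shift time so that the free letters start at $0$. For a leaf put $U_i(t)=0$. For any other agent put

$$
U_i(t)=Q(\bar y_i(t))-Q(X(t)-\varepsilon_1).
$$

Each $U_i(t)$ is either constant or an integer in $[0,\varepsilon_1/\delta+1]$. It therefore takes at most $\varepsilon_1/\delta+2$ values.

We claim that $Z_i(t)$ determines $X^t$ and all data of agent $i$ up to step $t$. This holds for the root because $\sigma_1\ge0$. Assume it for $i$.

Up to step $t$, a child $j$ receives the exchanges composed up to step $t+\sigma_j$, and the numbers $Q(\bar y_i(\tau))$ with $\tau\le t-\rho_j$. Since $-\rho_j\le\sigma_j+s_j$ and $\rho_j\ge1$, these are functions of $Z_j(t)$ and $X^{t-1}$. They determine $\bar y_j(t)$. The letter $X(t)$ is either fixed or is the unique letter within $\varepsilon_2$ of $\bar y_j(t)$. Induction on $t$, starting in the prefix, proves the claim for $j$.

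The $U_i(t)$ therefore form a code, and Lemma 2 gives (7). ∎

*Proof of Theorem 2.* If all $\hat h_i\ge0$, the agents forward the exact samples over the exchange, and agent $i$ replays them $\hat h_i$ steps later. This proves the first claim.

For the second claim, the proof of Lemma 1 shows that the mean of $\lambda^i(m)$ grows by at most $\theta$ when $m$ increases by one. The mean of $\lambda^i(0)$ is nonnegative. Using (5e) along the path to $i$, we obtain

$$
\hat h_i+\theta\,(h_i-\hat h_i)\ge0. \tag{8}
$$

So $\theta>0$ if some $\hat h_i<0$.

We next check that Protocol 2 can be executed. The root reads $X(t+\sigma_1)$ at step $t$, so it can compute its digits. An agent that computes the digits of a basis of $L_i$ obtains those of any element of $L_i$ by a finite impulse response filter modulo $q$. This covers the $f_c$. It also covers $X(t)$, since $R^n\subseteq L_i$.

At step $t$, a child $j$ receives $(D^{-\sigma_j}bX)(t)$ over the exchange. Since $\Delta>2\delta$, it also recovers $(f_cX)(t-\rho_j)$ by rounding. If $s_j>0$, the latter digits are $(D^{-\sigma_j-s_j}f_cX)(t)$, and the two families of vectors generate $L_j$. If $s_j=0$, the first family already generates $L_j$. So the child computes its own digits by such a filter too. The effect of initial conditions disappears in finite time.

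The accuracy is thus at most $q^{-n}+\Delta q^{n\theta}/2$. Taking $q=\lceil\delta^{-1/(n+n\theta)}\rceil$ and $\Delta=2\delta(1+\delta)$ gives the upper bound in (6).

In particular, $\varepsilon^*(\delta)\to0$. Letting $\varepsilon_1=\varepsilon_2$ decrease to $\varepsilon^*$ in (7) yields

$$
(\varepsilon^*)^{1+\theta}\ge\delta\big(1-2(\varepsilon^*)^\theta\big),
$$

which gives the lower bound. ∎

A scale-free design cannot take advantage of a small $\theta$ without losing the guarantee of Theorem 1 on other networks.

**Corollary 1.** *Fix the root and its lag, with $\sigma_1\ge1$, and let $\delta>0$. Suppose that a scale-free protocol has accuracy at most $c\sqrt\delta<1$ on all feasible networks with this root. Then its accuracy is at least $\sqrt\delta/c-2\delta$ on each of them.*

*Proof.* By (5c), for $m\ge2$,

$$
r_i(a,m)=p_i(a,m)-p_i(a,m-1)+r_i(a+1,m)\ge p_i(a,m)-p_i(a,m-1)+r_i(a,m-1).
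$$

Also $r_i(a,1)\ge p_i(a,1)-p_i(a,0)$. Hence an optimal solution satisfies $p_i(a,m)-p_i(a,0)\le\theta$.

Give the root a single child with $\rho_2=1$, and with $\hat\kappa_2$ so large that $\hat h_2<0$. Then $h_2=\sigma_1-1\geq0$, so this network is feasible. By (5a) and (5e), $p_1(-\sigma_2,s_2)=1$ and $p_1(-\sigma_2,0)=0$. Thus $\theta=1$.

By (7), the accuracy at the root is at least $\sqrt\delta/c-2\delta$. The root of a scale-free protocol behaves identically in every network. ∎

## IV. Linear protocols

We call a protocol *linear* if, for zero initial conditions, all signals depend linearly on the reference and the noise. It may be time-varying.

Consider a feasible network, and suppose that the maximum $d$ of $-\hat h_j$ over the children of the root is positive. A child with $\hat h_j<0$ has $s_j>0$, so feasibility gives $\sigma_1\ge\rho_j\ge1$. For $0<\delta<1$, put

$$
\ell=\lceil d/\sigma_1\rceil,\qquad \gamma=\delta^{1/(1+\ell)}.
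$$

---

**Protocol 3. Linear design for trees of depth one**

The root sends the reference over the exchange and produces

$$
\bar y_1(t)=y_r(t)+\gamma\,y_r(t+\sigma_1).
$$

A child with $\hat h_j\ge0$ replays the exchanged samples. At step $t$, any other child starts from the exchanged sample $y_r(t-\ell\sigma_1)$. It applies the identity

$$
y_r(\tau+\sigma_1)=\big(\bar y_1(\tau)-y_r(\tau)\big)/\gamma
$$

$\ell$ times, using its noisy measurements of $\bar y_1$, and takes the result as $v_j$.

---

**Theorem 3.** *Let Assumption 1 hold, let the network be feasible with $d\ge1$, and let $0<\delta<1$. Every linear protocol has accuracy at least $\gamma=\delta^{1/(1+\ell)}$. If the tree has depth one, the linear time-invariant Protocol 3 has accuracy at most $\gamma/(1-\gamma)$.*

*Proof of Theorem 3.* The data used in Protocol 3 arrive in time, since $\ell\sigma_1\ge d$ and $\sigma_1\ge\rho_j$. The error of the root is at most $\gamma$. The error of a child is at most $\delta(\gamma^{-1}+\dots+\gamma^{-\ell})\le\gamma/(1-\gamma)$.

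For the lower bound, take a linear protocol with accuracy less than some $\varepsilon<1$, and use zero initial conditions. We first show that there is a $T$ such that all admissible references and noises that vanish before $T$ produce errors at most $\varepsilon$ at all times.

Otherwise, by causality, there would be finitely supported inputs, starting arbitrarily late, that each produce an error above $\varepsilon$. Concatenate such inputs, each starting after the previous error has occurred. Choose the sign of each so that its error adds in modulus to the response to the earlier ones. The error then exceeds $\varepsilon$ infinitely often, a contradiction.

For a reference that vanishes before $T$, write $\bar y_1=y_r+Ey_r$ and $F(\tau)=\max_{\tau'\le\tau}|y_r(\tau')|$. Causality and linearity give

$$
|(Ey_r)(\tau)|\le\varepsilon F(\tau+\sigma_1). \tag{9}
$$

Fix a large $t$. Choose a reference supported on $t-d<\tau\le t$, with $y_r(t)=1$ and

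$$
y_r(\tau)=-(Ey_r)(\tau)\qquad\text{for }t-d<\tau<t .
$$

By (9), these equations define a contraction of the unit cube, so they have a solution with $F\le1$. For $\tau<t$ we have $F(\tau)\le\varepsilon F(\tau+\sigma_1)$. Iterating gives $F(t-d+\sigma_1)\le\varepsilon^{\ell-1}$. Therefore $\bar y_1(\tau)=0$ for $t-d<\tau<t$, and $|\bar y_1(\tau)|\le\varepsilon^\ell$ for $\tau\le t-d$.

Multiply this reference by $\alpha=\min\{1,\delta\varepsilon^{-\ell}\}$, and take a child $j$ with $\hat h_j=-d$. An admissible noise cancels $\bar y_1(\tau)$ for all $\tau<t$. For large $t$, this noise vanishes before $T$. The exchange received up to step $t$ depends only on $y_r^{t-d}$, which is zero. Hence $\bar y_j(t)=0$, while $y_r(t)=\alpha$. So $\alpha\le\varepsilon<1$, which means $\delta\le\varepsilon^{1+\ell}$. ∎

**Remark 1.** Apply Theorem 3 to the two-agent network in the proof of Corollary 1 and let $\hat\kappa_2\to\infty$. Then $\gamma\to1$. So for $0<\delta<1$, no linear scale-free protocol guarantees a common error bound below $1$ on all feasible networks. Since zero outputs already achieve accuracy $1$, the nonlinearity in Protocol 1 is necessary.

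## V. Numerical examples

In all examples $\rho_i=1$ and $\kappa_j=1$, so that $\sigma_j=-\hat\kappa_j$ and $s_j=\hat\kappa_j-1$. The numbers below are evaluations of the proved bounds.

### Example 1. A slow exchange

Take two agents with $\kappa_{1r}=2$, $\hat\kappa_2=10$ and $\delta=10^{-6}$. Then $h_2=0$ and $\hat h_2=-9$. By Theorem 3, every linear protocol has accuracy at least $\delta^{1/10}>0.25$, even if it knows the delays. Protocol 1 has accuracy at most $1/q+3\delta q=0.004$ without knowing the link delays.

### Example 2. Every rational exponent in $[1/2,1)$

Take a chain of $n$ links with $\hat\kappa_j=2$ and $\sigma_1=2n-d$, where $1\le d\le n$. At the last agent, (8) gives $\theta\ge d/n$.

Split each sample into $n$ digits. Let each of the $n$ outputs carry $d$ of them, assigned cyclically, while the exchange carries the rest. Every digit saves $d$ steps and arrives in time. Lemma 2 then gives $\theta\le d/n$. Hence $\varepsilon^*(\delta)$ has order $\delta^{n/(n+d)}$.

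### Example 3. Mixing different samples

Take a chain of four agents with $\hat\kappa_j=3$ and $\sigma_1=6$. Then $\hat h_4=-3$ and $h_4=3$, so (8) gives $\theta\ge1/2$. If digits are only forwarded, each must use at least two of the three outputs. Some output then carries at least two thirds of a sample, which corresponds to the exponent $3/5$.

To do better, write $X=(\alpha,\beta)$ and put $\phi(t)=\alpha(t)+\beta(t-1)$ modulo $q$. Consider the following code.

| Agent | Digits held and exchanged at step $t$ | Digit hidden in the output |
|---|---|---|
| 1 | $\alpha(t+6),\ \beta(t+6)$ | $\alpha(t+6)$ |
| 2 | $\alpha(t+5),\ \beta(t+3)$ | $\phi(t+4)$ |
| 3 | $\phi(t+3),\ \beta(t+1)$ | $\beta(t+1)$ |
| 4 | $\phi(t),\ \beta(t)$ | none |

Exchanged digits arrive three steps later, and hidden digits one step later. Agent 3 computes $\beta(t+1)=\phi(t+2)-\alpha(t+2)$, and agent 4 computes $\alpha(t)=\phi(t)-\beta(t-1)$. This cancellation is of the kind found in [13].

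Thus $\theta=1/2$, and the optimal accuracy has order $\delta^{2/3}$. For $\delta=10^{-6}$, the choice $q=100$, $\Delta=3\delta$ gives accuracy at most $2.5\cdot10^{-4}$. By (7), no protocol reaches $0.98\cdot10^{-4}$.
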